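# Unique Solvability under Every Wiring Is ℓᵖ-Monotonicity, with Applications to Transistor Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Circuits made of monotone elements have at most one operating point, however they are wired. Some nonmonotone elements share this property, for example the Ebers–Moll transistor with grounded base. In this work, we determine which elements do. For any library of possibly multi-valued elements with convex domains, every circuit built from these elements, resistors and sources has at most one operating point if and only if all elements are monotone in one common $\ell^p$ norm, $1\le p\le\infty$. Every exponent $1<p<\infty$ is needed. As a consequence, a disk test on the scaled relative graph is exact for floating three-terminal elements, even without transformers. We also show that $n$ Ebers–Moll transistors with current ratios $\alpha_k$ can be wired to have several operating points if and only if they split into two groups with $\prod_{I}(1-\alpha_k)+\prod_{I^c}(1-\alpha_k)<1$.

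## 1. Introduction

Monotonicity is the classical guarantee that a resistive circuit has at most one operating point [2, 3, 4], and it underlies recent splitting methods for circuit simulation [5]. Quan, Evens, Sepulchre and Patrinos [1] used the scaled relative graph (SRG) of [6] to measure how far the Ebers–Moll transistor is from being monotone. They showed that its incremental angle is at most $\frac\pi2+\arctan\alpha$, where $\alpha<1$ is the larger of its two current ratios. Hence leakage resistances $r$ and series resistances above $r(\sqrt2-1)/2$ compensate for its nonmonotonicity.

Such estimates use nothing about the wiring except conservation of power, so they remain valid in the presence of ideal transformers. With transformers, monotonicity is also necessary for uniqueness under every interconnection, because a transformer turns any nonmonotone increment into a negative resistance. Wires and resistors can do much less. For instance, they never produce a bistable circuit from transistors with grounded bases [7]. This raises two questions. *Which nonmonotone elements can be wired into a circuit with two operating points? For the transistor, how many copies does it take?*

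Classical uniqueness criteria concern a given circuit or topology [7, 8, 9]. Converse passivity theorems such as [10] allow arbitrary passive environments, transformers included. The closest result we know is that of Aminzare and Sontag [11]: contractivity in a weighted $\ell^p$ norm survives diffusive coupling. That is a sufficient condition, as are the algorithmic guarantees of non-Euclidean monotone operator theory [12]. We prove that for arbitrary resistive coupling, the $\ell^p$ norms account for every case.

The paper makes three contributions.

1. A library of elements with convex domains gives uniqueness under every wiring if and only if it is $\ell^p$-monotone for some $p\in[1,\infty]$ (Theorem 3.3). No continuity or single-valuedness is assumed. Necessity is the new direction.
2. For floating three-terminal elements the criterion reduces to $p=2$. This makes the SRG disk test exact, and shows that the constant $(\sqrt2-1)/2$ of [1] is optimal for guarantees that do not depend on the wiring (Section 4).
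3. We determine exactly which finite collections of transistors can have several operating points (Theorem 5.1). For two transistors this is the switching condition $\alpha_1+\alpha_2>1$ known from Ebers [13]. In general the extremal circuit is a pair of cross-coupled Darlington chains.

The level-set argument of Section 2 is the one behind the no-gain property of resistor networks [14]. In Section 3 we round to a geometric grid and then apply Pólya's theorem. This idea is borrowed from Turgut's work on catalytic majorization [15]; see also [16].

### 1.1. Notation

An *increment* of $A:\mathbb R^d\rightrightarrows\mathbb R^d$ is a pair $(z,w)=(v-v',\,i-i')$ with $i\in A(v)$ and $i'\in A(v')$. The operator is monotone if $\langle z,w\rangle\ge0$ for all increments. The finite part of its SRG $G(A)$ consists of the points $\frac{\|w\|}{\|z\|}e^{\pm\mathrm i\angle(z,w)}$ with $z\ne0$. We write $D(c,r)$ for an open disk, $\mathbf 1$ for the all-ones vector and $\mathbb I[\cdot]$ for an indicator. Scalar functions act on vectors entrywise, and $\operatorname{sgn}0=0$.

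## 2. Circuits and level profiles

An *element* is an operator $A:\mathbb R^d\rightrightarrows\mathbb R^d$ that maps the potentials of $d$ terminals to the currents entering them. Any net current leaves through the ground. Elements without a ground connection are a special case, treated in Section 4. A *library* is any set of elements, possibly with different $d$.

**Definition 2.1.** A *circuit* with elements $A_1,\dots,A_n$ has nodes $0,\dots,N$, where $0$ is the ground. The nodes are joined by linear resistors with conductances $g_{ab}=g_{ba}\ge0$, whose positive entries form a connected graph. Each terminal is attached to a node through a constant voltage source, and each node has a constant current source. An *operating point* is a vector $x\in\mathbb R^N$ of node potentials satisfying

$$
0\in F(x):=Lx+\sum_{k=1}^nE_k^\top A_k(E_kx+b_k)-s .
$$

Here $(Lx)_a=\sum_bg_{ab}(x_a-x_b)$ with $x_0=0$, each row of $E_k$ is a standard unit vector or zero, and $b_k$ and $s$ are the sources.

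A library is *univalent* if every circuit built from finitely many copies of its elements has at most one operating point.

Every increment $(y,u)$ of $F$ has the form $u=Ly+\sum_kE_k^\top w^k$, where $(z^k,w^k)$ is an increment of $A_k$ and $z^k=E_ky$. Let $\eta$ be nondecreasing with $\eta(0)=0$. Then $E_k\eta(y)=\eta(z^k)$, and therefore

$$
\langle\eta(y),u\rangle=\sum_{0\le a<b\le N}g_{ab}\bigl(\eta(y_a)-\eta(y_b)\bigr)(y_a-y_b)+\sum_k\langle\eta(z^k),w^k\rangle. \tag{1}
$$

Each term of the first sum is nonnegative. By connectedness, that sum is positive unless $\eta(y)=0$.

The steps $\theta_t(\tau):=\mathbb I[\tau>t]-\mathbb I[0>t]$ are admissible choices of $\eta$. They define the *profile* of an increment,

$$
\phi_{z,w}(t):=\langle\theta_t(z),w\rangle .
$$

This is the incremental current that the element carries downward across the potential level $t$. Its integral over $t$ is $\langle z,w\rangle$.

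**Proposition 2.2.** *Some circuit with elements $A_1,\dots,A_n$ has two operating points if and only if there are increments $(z^k,w^k)$ of $A_k$, with some $z^k\neq0$, such that*

$$
\Phi(t):=\sum_k\phi_{z^k,w^k}(t)<0\qquad\text{for all }t\in[\min Z,\max Z), \tag{2}
$$

*where $Z$ consists of $0$ and all entries of all $z^k$.*

*Proof.* Let $y\ne0$ be the difference of two operating points. Apply (1) with $u=0$ and $\eta=\theta_t$. This gives $\Phi(t)<0$ for $\min_{0\le a\le N}y_a\le t<\max_{0\le a\le N}y_a$. This interval contains the one in (2). It is nonempty, so some $z^k\ne0$.

Conversely, let $Z=\{t_1<\dots<t_{N+1}\}$. Create one node for each of these values, with the value $0$ as ground, and let $y$ assign to each node its value. Attach terminal $j$ of $A_k$ to the node $z^k_j$. Join $t_l$ to $t_{l+1}$ by the conductance $-\Phi(t_l)/(t_{l+1}-t_l)>0$.

By (1), the vector $Ly+\sum_kE_k^\top w^k$ is orthogonal to $\theta_{t_1}(y),\dots,\theta_{t_N}(y)$. These form a basis of $\mathbb R^N$, so the vector is zero. Write $(z^k,w^k)=(v^k-v'^k,\,i^k-i'^k)$, and choose $b_k=v'^k$ and $s=\sum_kE_k^\top i'^k$. Then $0$ and $y$ are operating points. ∎

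## 3. Univalent libraries

For $1\le p<\infty$ and $\tau\in[-1,1]$, let $\eta_p(\tau)=\operatorname{sgn}(\tau)|\tau|^{p-1}$, with $\eta_p(0)=0$. Let $\eta_\infty$ be the pointwise limit as $p\to\infty$.

**Definition 3.1.** Set $[z,w]_p:=\langle\eta_p(z/\|z\|_\infty),w\rangle$ for $z\ne0$, and $[0,w]_p:=0$. An element is *$\ell^p$-monotone* if $[z,w]_p\ge0$ for all its increments.

For $p=2$ this is monotonicity, and for $1<p<\infty$ it is accretivity in $\ell^p$. At the endpoints it is accretivity for one particular selection of the duality map. By the Lumer–Phillips theorem, a matrix $A$ is $\ell^p$-monotone exactly when $\|e^{-tA}\|_p\le1$ for all $t\ge0$. For fixed $(z,w)$, the pairing is continuous in $p$ on the compact interval $[1,\infty]$.

We use Pólya's theorem [17, Thm. 56] in the following form: if a real polynomial is positive on $[0,\infty)$, then its product with $(1+\xi)^m$ has nonnegative coefficients for all large $m$. Results related to the next lemma appear in [18].

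**Lemma 3.2.** *Let $f_1,\dots,f_K$ be real polynomials with $\max_kf_k>0$ on $[0,1]$. Then there are polynomials $P_k$ with nonnegative integer coefficients such that $\sum_kP_kf_k=\sum_lh_l\xi^l$ satisfies $h_0+\dots+h_l>0$ for all $l\ge0$.*

*Proof.* The function $\sum_k\max(f_k,0)^2f_k$ is positive on $[0,1]$. Approximate $\max(f_k,0)$ uniformly by polynomials $r_k$, and set $u_k=r_k^2+\delta$ with a small $\delta>0$. In this way we obtain $H:=\sum_ku_kf_k>0$ on $[0,1]$.

Splitting off the positive roots gives $H=H_0\prod_j(1-\lambda_j\xi)$, with $0<\lambda_j<1$ and $H_0>0$ on $[0,\infty)$. Choose $m$ as in Pólya's theorem for all of $H_0,u_1,\dots,u_K$, and choose $J$ with $\prod_j(1+\lambda_j^J)<2$. The polynomials

$$
P_k:=(1+\xi)^m\,u_k\prod_j\sum_{e=0}^{J-1}(\lambda_j\xi)^e
$$

have nonnegative coefficients, and

$$
\sum_kP_kf_k=(1+\xi)^mH_0\cdot\prod_j(1-\lambda_j^J\xi^J).
$$

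Every partial sum of the coefficients of the last product is at least $2-\prod_j(1+\lambda_j^J)>0$. The other factor has nonnegative coefficients and a positive constant term, so multiplying by it keeps all partial sums positive.

These are finitely many strict inequalities in the coefficients of the $P_k$. We may therefore take those coefficients to be nonnegative rationals and clear denominators. ∎

**Theorem 3.3.** *A library whose elements have convex domains is univalent if and only if there is one $p\in[1,\infty]$ for which all its elements are $\ell^p$-monotone.*

*Proof.* Suppose that such a $p$ exists, and let $(y,u)$ be an increment of $F$ with $y\ne0$. Apply (1) with $\eta=\eta_p(\cdot/\|y\|_\infty)$. Since $\eta_p$ is multiplicative, $\langle\eta(z^k),w^k\rangle$ is a nonnegative multiple of $[z^k,w^k]_p$. Hence $\langle\eta(y),u\rangle>0$, and so $u\neq0$. This proves univalence.

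Now suppose that no such $p$ exists. By continuity and compactness, there are $\varepsilon>0$ and finitely many increments $(z^k,w^k)$ of library elements, with $M_k:=\|z^k\|_\infty>0$, such that

$$
\min_{1\le k\le K}\,[z^k,w^k]_p<-\varepsilon\qquad\text{for all }p\in[1,\infty]. \tag{3}
$$

Number them so that $[z^1,w^1]_\infty<-\varepsilon$, and choose the unit of voltage so that $M_1=1$. We construct increments satisfying (2).

*Step 1: folding.* For $t\ge0$ define

$$
\psi_{z,w}(t):=\sum_{j:\,|z_j|>t}\operatorname{sgn}(z_j)\,w_j .
$$

If $(z,w)$ is an increment, so is $(-z,-w)$. The sum of their profiles equals $\psi_{z,w}(t)$ for $t\ge0$, and the left limit of $\psi_{z,w}$ at $|t|$ for $t<0$. By Proposition 2.2, it suffices to find finitely many increments whose step functions $\psi$ have a negative sum on $[0,M)$, where $M>0$ is the largest of their values $\|z\|_\infty$.

*Step 2: rounding.* Let $\psi_k=\psi_{z^k,w^k}$, and let $t_{kj}$ be the distinct nonzero absolute values of the entries of $z^k$. Write

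$$
\psi_k(t)+\varepsilon\,\mathbb I[t<M_k]=\sum_jc_{kj}\,\mathbb I[t<t_{kj}].
$$

For $\kappa\ge0$ we then have

$$
\sum_jc_{kj}t_{kj}^{\kappa}=M_k^{\kappa}\bigl([z^k,w^k]_{1+\kappa}+\varepsilon\bigr). \tag{4}
$$

Take a rational $\omega\in(0,1)$. Round each $t_{kj}$ to an adjacent integer power $\omega^{e_{kj}}$, upward if $c_{kj}\ge0$ and downward otherwise. Exact powers are left unchanged. This yields

$$
\psi_k(t)+\varepsilon\,\mathbb I[t<M_k]\le\sum_jc_{kj}\,\mathbb I[t<\omega^{e_{kj}}]. \tag{5}
$$

Define the Laurent polynomials $f_k(\xi):=-\sum_jc_{kj}\xi^{e_{kj}}$.

For $k=1$, the largest level is $1=\omega^0$, and its coefficient is $[z^1,w^1]_\infty+\varepsilon<0$. For $\omega$ near $1$, the other rounded levels stay below a fixed number smaller than $1$. Thus $f_1$ is a polynomial with $f_1(0)>0$. Moreover, $f_1(\omega^\kappa)>0$ for all $\kappa\ge\kappa_0$, with $\kappa_0$ independent of $\omega$.

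On $[0,\kappa_0]$, the functions $-f_k(\omega^\kappa)$ converge uniformly to (4) as $\omega\to1$. By (3), we can therefore fix $\omega$ so that $\max_kf_k>0$ on $(0,1]$.

*Step 3: superposition.* Multiply $f_2,\dots,f_K$ by a power of $\xi$ to make them polynomials, apply Lemma 3.2, and absorb that power into the multipliers. We obtain polynomials $P_k=\sum_eP_{ke}\xi^e$ with nonnegative integer coefficients, not all zero, such that $\sum_kP_kf_k=\sum_{l\ge0}h_l\xi^l$ has positive partial sums. Set

$$
\Psi(t):=\sum_{k,e}P_{ke}\,\psi_k(t/\omega^e).
$$

Summing (5) gives, for all $t\ge0$,

$$
\Psi(t)+\varepsilon\sum_{k,e}P_{ke}\,\mathbb I[t<\omega^eM_k]\le-\sum_lh_l\,\mathbb I[t<\omega^l]\le0 .
$$

The last inequality holds because the sum over $l$ is either empty or a partial sum. Hence $\Psi\le-\varepsilon$ on $[0,M')$, where $M'=\max\{\omega^eM_k:P_{ke}>0\}$.

*Step 4: realizing the dilations.* Let $(z,w)=(v-v',\,i-i')$ be an increment and $m$ a positive integer. By convexity, the points $v'+lz/m$, $0\le l\le m$, lie in the domain. Choose a current at each of them, with $i'$ and $i$ at the two ends. Consecutive differences are $m$ increments with voltage $z/m$, whose currents add up to $w$. Their functions $\psi$ therefore add up to $\psi_{z,w}(mt)$.

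Since $\omega$ is rational, there is a positive integer $Q$ such that $Q/\omega^e$ is an integer for each of the finitely many exponents $e$ in use. Then $t\mapsto\Psi(Qt)$ is a sum of functions $\psi$ of increments of library elements. Their largest value of $\|z\|_\infty$ is $M'/Q$, and the sum is negative on $[0,M'/Q)$. Step 1 completes the proof. ∎

No exponent $1<p<\infty$ can be omitted from the theorem.

**Example 3.4.** For $1<p<\infty$, let

$$
Y_p=\begin{pmatrix}1&0\\-p&p-1\end{pmatrix}.
$$

By Young's inequality, $Y_p$ is $\ell^p$-monotone. It is not $\ell^q$-monotone for any $q\neq p$. Indeed, take $z=(t,1)$ with $t>0$. For finite $q$, the pairing has the sign of $t^q-pt+p-1$, which vanishes at $t=1$ with derivative $q-p$. For $q=\infty$, the pairing is negative for $t$ slightly below $1$. So each $\{Y_p\}$ is univalent, but no pair $\{Y_p,Y_q\}$ with $p\ne q$ is.

Here the offending circuit is explicit. Close a loop through $m$ parallel copies of $Y_p$ and $n$ parallel copies of $Y_q$. The nodal matrix of the elements has determinant $(m-n)\bigl(m(p-1)-n(q-1)\bigr)$. This is negative when $m/n$ lies strictly between $1$ and $(q-1)/(p-1)$. Suitable conductances to ground then make the matrix singular.

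**Example 3.5.** As in [1], the Ebers–Moll transistor is

$$
T=R\circ(D_1\times D_2),\qquad R=\begin{pmatrix}1&-\alpha_R\\-\alpha_F&1\end{pmatrix},\qquad \alpha_F,\alpha_R\in[0,1), \tag{6}
$$

with monotone diodes $D_1,D_2$ and voltages measured from the base. Suppose the diodes are single-valued, with current increments $u_1,u_2$. Then

$$
[z,w]_1\ge(1-\alpha_F)|u_1|+(1-\alpha_R)|u_2|\ge0 .
$$

Uniqueness for circuits of transistors with grounded bases is thus the case $p=1$.

Uniqueness for all wirings also forces convergence, both of the proximal point algorithm and of the circuit itself.

**Corollary 3.6.** *Consider a univalent library with convex domains, and let $p$ be as in Theorem 3.3. Take a circuit built from it that has an operating point $x^\star$ and satisfies $g_{a0}\ge\nu>0$ for all $a\geq1$.*

1. *For every $\gamma>0$, any iterates $x^{k+1}\in(\mathrm{id}+\gamma F)^{-1}(x^k)$ satisfy $\|x^k-x^\star\|_p\le(1+\gamma\nu)^{-k}\|x^0-x^\star\|_p$.*
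2. *For every positive diagonal capacitance matrix $C$, any locally absolutely continuous solution of $C\dot x\in-F(x)$ on $[0,\infty)$ converges exponentially to $x^\star$.*

*Proof.* Let $y=x-x^\star\ne0$, $u\in F(x)$ and $\chi=\eta_p(y/\|y\|_\infty)$. By (1), $\langle\chi,u\rangle\ge\nu\langle\chi,y\rangle$. Since $\chi$ and $y$ give equality in Hölder's inequality, $\|y+\gamma u\|_p\ge(1+\gamma\nu)\|y\|_p$. This proves the first claim.

For the second, use the norm $V(y)=(\sum_aC_{aa}|y_a|^p)^{1/p}$, or $V(y)=\|y\|_\infty$ if $p=\infty$. The vector $V(y)C\chi/\langle C\chi,y\rangle$ is a subgradient of $V$ at $y$. Hence $\frac{d}{dt}V(y)\le-(\nu/\max_aC_{aa})V(y)$ almost everywhere. ∎

For linear elements, sources and direct wire connections can be dispensed with.

**Corollary 3.7.** *For $A\in\mathbb R^{d\times d}$, the following are equivalent.*

1. *The matrix $I_n\otimes A+\Lambda$ is nonsingular for every $n$ and every symmetric $\Lambda\in\mathbb R^{nd\times nd}$ with nonpositive off-diagonal entries and positive row sums.*
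2. *There is a $p\in[1,\infty]$ such that $\|e^{-tA}\|_p\le1$ for all $t\ge0$.*

*Proof.* The second statement implies the first by Theorem 3.3. If the second fails, the theorem gives a singular matrix $L+E^\top(I_n\otimes A)E$, where $E$ stacks the $E_k$. By the construction in Proposition 2.2, each non-ground node carries a terminal.

The determinant of this matrix is affine in each resistor conductance. It is therefore harmonic on the open orthant of these conductances. It vanishes at one point and is positive far out along the ray through that point. By the minimum principle it is negative for some choice of $L$, which we fix.

Let $S$ select one terminal at each non-ground node, so that $SE=I$. Let $\Gamma$ be the grounded Laplacian that joins terminals on the same node to each other, and grounded terminals to the ground, by unit conductances. Then $\ker\Gamma=\operatorname{ran}E$. As $g\to\infty$,

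$$
g^{-\operatorname{rank}\Gamma}\det(I_n\otimes A+S^\top LS+g\Gamma)
$$

converges to a positive multiple of $\det(L+E^\top(I_n\otimes A)E)<0$. For large $g$, some $t>0$ therefore makes $\Lambda=S^\top LS+g\Gamma+tI$ violate the first statement. ∎

## 4. Floating elements and the SRG

The reference terminal of a device need not be grounded. The *floating version* of $B:\mathbb R^d\rightrightarrows\mathbb R^d$ is the element with $d+1$ terminals given by

$$
\widehat B(v_0,v):=\{(-\mathbf 1^\top i,\;i):i\in B(v-v_0\mathbf 1)\}.
$$

It is monotone if and only if $B$ is.

**Proposition 4.1.** *Let $B$ have a convex domain. Suppose either that $d\le2$, or that $B$ is single-valued and continuous with an open domain. Then $\{\widehat B\}$ is univalent if and only if $B$ is monotone.*

*Proof.* By Theorem 3.3, it suffices to show that an $\ell^p$-monotone $\widehat B$ is monotone. Let $(z,w)$ be an increment of $\widehat B$. Then $\mathbf 1^\top w=0$, and $(z+c\mathbf 1,w)$ is an increment for every real $c$.

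If $1<p<\infty$, then as $c\to\infty$,

$$
0\le\sum_j(c+z_j)^{p-1}w_j=(p-1)c^{p-2}\bigl(\langle z,w\rangle+O(1/c)\bigr),
$$

so $\langle z,w\rangle\ge0$.

If $p=1$, then $2\phi_{z,w}(t)=[z-t\mathbf 1,w]_1\ge0$ for all but finitely many $t$. Integration gives $\langle z,w\rangle\ge0$.

If $p=\infty$, letting $c\to\pm\infty$ gives

$$
\sum_{j\in\arg\max z}w_j\ge0\ge\sum_{j\in\arg\min z}w_j . \tag{7}
$$

So the highest and lowest steps of $\phi_{z,w}$ are nonnegative. For $d\le2$ there are no other steps, and again $\langle z,w\rangle\ge0$.

In the continuous case we combine order preservation with conservation, in the spirit of [19]. Apply (7) to $z=\delta e_a-\tau e_b$ with $a\ne b$ and $\delta,\tau>0$, and let $\delta\to0$. This shows that $\widehat B_a$ is nonincreasing in $v_b$. The Jacobian of any mollification of $\widehat B$ thus has nonpositive off-diagonal entries. Its row and column sums vanish, so its symmetric part is a graph Laplacian and is positive semidefinite. Integrating along a segment in the domain and removing the mollification proves monotonicity. ∎

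Following [1], equip $T:\mathbb R^2\rightrightarrows\mathbb R^2$ with leakage resistances $r>0$ and series resistances $\sigma>0$. The resulting element is

$$
T_{r,\sigma}:=\bigl((T+r^{-1}\mathrm{id})^{-1}+\sigma\,\mathrm{id}\bigr)^{-1}.
$$

**Corollary 4.2.** *If $T_{r,\sigma}$ has a convex domain, then $\{\widehat T_{r,\sigma}\}$ is univalent if and only if*

$$
G(T)\cap D\Bigl(-\frac1r-\frac1{2\sigma},\,\frac1{2\sigma}\Bigr)=\emptyset .
$$

*For the transistor (6) with ideal diodes and $\alpha=\max(\alpha_F,\alpha_R)$, univalence holds if and only if*

$$
\sigma\ge\frac r2\bigl(\sqrt{1+\alpha^2}-1\bigr).
$$

*Proof.* The increments of $T_{r,\sigma}$ are $(z+\sigma i,i)$, where $i=w+z/r$ and $(z,w)$ is an increment of $T$. With $c=\frac1r+\frac1{2\sigma}$,

$$
\langle z+\sigma i,i\rangle=\sigma\Bigl(\|w+cz\|^2-\frac{\|z\|^2}{4\sigma^2}\Bigr).
$$

The ratio $\|w+cz\|/\|z\|$ is the distance from $-c$ to the corresponding SRG points. The first claim now follows from Proposition 4.1.

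An ideal diode has graph $\{(v,u):v\le0\le u,\ uv=0\}$. The domain of $T_{r,\sigma}$ is then the union of the four cones spanned by cyclically consecutive vectors among $-e_1,-e_2,Re_1,Re_2$. This union is $\mathbb R^2$.

By [1, Sec. 4.2], $G(T)$ lies in the sector of half-angle $\vartheta=\frac\pi2+\arctan\alpha$. It contains the boundary rays: if, say, $\alpha=\alpha_R$, then $(e_1,\lambda Re_2)$ is an increment for every $\lambda\ge0$. The distance from $-c$ to $G(T)$ is therefore $c\sin\vartheta=c/\sqrt{1+\alpha^2}$. Comparing it with $1/(2\sigma)$ gives the threshold. ∎

The disk condition is exactly $(\mu,\rho)$-semimonotonicity in the sense of [1], with $\mu=-\frac{r+\sigma}{r(r+2\sigma)}$ and $\rho=-\frac{r\sigma}{r+2\sigma}$. Letting $\alpha\to1$ shows that, for every $\sigma<r(\sqrt2-1)/2$, some transformerless circuit of such transistors has two operating points.

## 5. The number of transistors needed

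Theorem 3.3 does not say how many elements a circuit with two operating points requires. For transistors the answer can be given exactly.

Let $T_1,\dots,T_n$ be of the form (6), with nondecreasing functions $\mathbb R\to\mathbb R$ as diode laws. Let $\alpha_k$ be the larger current ratio of $T_k$, and set

$$
\beta_k:=\frac{\alpha_k}{1-\alpha_k},\qquad \Pi(I):=\prod_{k\in I}(1-\alpha_k)=\prod_{k\in I}(1+\beta_k)^{-1}.
$$

The PNP counterpart $v\mapsto-T_k(-v)$ has the same increments as $T_k$, so polarities play no role.

**Theorem 5.1.**

1. *Suppose that $\Pi(I)+\Pi(I^c)\ge1$ for all $I\subseteq\{1,\dots,n\}$. Then every circuit whose elements are $\widehat T_1,\dots,\widehat T_n$ and any number of floating monotone two-terminal elements has at most one operating point.*
2. *Suppose that $\Pi(I)+\Pi(I^c)<1$ for some $I$, and that the diode laws are continuous, nonconstant and bounded below, as the exponential law is. Then some circuit with elements $\widehat T_1,\dots,\widehat T_n$ has two operating points.*

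*Proof.* We first describe the profile $\phi$ of one transistor. Let $z_0$ be the increment of the base potential, let $\zeta_j=z_j-z_0$, and let $u_j$ be the diode current increments. Then $u_j\zeta_j\ge0$, and $u_j=0$ whenever $\zeta_j=0$. With $w=Ru$,

$$
\phi(t)=\sum_{j=1,2}w_j\bigl(\mathbb I[z_j>t]-\mathbb I[z_0>t]\bigr).
$$

If $\zeta_1\zeta_2\le0$, then $w_j\zeta_j\ge0$ for both $j$, so $\phi\ge0$. If $\zeta_1=\zeta_2$, then $(w_1+w_2)\zeta_1\ge0$, and again $\phi\ge0$. If $0<\zeta_2<\zeta_1$, then $\phi$ vanishes outside $[z_0,z_1)$, and

$$
\phi=
\begin{cases}
h:=(1-\alpha_F)u_1+(1-\alpha_R)u_2\ \ge0&\text{on }[z_0,z_2),\\[2pt]
u_1-\alpha_Ru_2\ \ge-\beta h&\text{on }[z_2,z_1).
\end{cases} \tag{8}
$$

The case $0<\zeta_1<\zeta_2$ is symmetric. In these two cases we call the transistor *ascending*. In the remaining cases both $\zeta_j$ are negative, and we call it *descending*. Its profile is then the mirror image of (8), with the step of height $h$ above the other step.

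*Part 1.* Suppose there are two operating points, so that (2) holds. Let $I$ and $J$ be the sets of ascending and descending transistors. All other elements have nonnegative profiles. Put

$$
S_I=\sum_{k\in I}\beta_kh_k,\qquad S_J=\sum_{k\in J}\beta_kh_k,\qquad S=S_I+S_J .
$$

Since $\Phi\ge-S$, we have $S>0$.

Order $I$ as $k_1,k_2,\dots$ by increasing middle level, meaning the level that separates the two steps. Define $U_l=S_J+\sum_{m\le l}\beta_{k_m}h_{k_m}$. Just below the middle level of $k_l$, that transistor contributes $h_{k_l}$ to $\Phi$, and the later ascending transistors contribute nonnegative amounts. Hence (2) gives $h_{k_l}<U_{l-1}$. It follows that $U_l\le(1+\beta_{k_l})U_{l-1}$, strictly if $\beta_{k_l}>0$.

Iterating from $U_0=S_J$ to $U_{|I|}=S$ yields $S\,\Pi(I)\le S_J$, strictly if $S_I>0$. The mirrored argument yields $S\,\Pi(J)\le S_I$, strictly if $S_J>0$. Adding these gives $\Pi(I)+\Pi(J)<1$. Since $\Pi(I^c)\le\Pi(J)$, this contradicts the hypothesis.

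*Part 2.* Let $J=I^c$ and $\Pi_\lambda(I)=\prod_{k\in I}(1+\lambda\beta_k)^{-1}$. The sum $\Pi_\lambda(I)+\Pi_\lambda(J)$ equals $2$ at $\lambda=0$ and is below $1$ at $\lambda=1$. So it equals $1$ for some $\lambda\in(0,1)$.

Order $I$ arbitrarily. For $\delta>0$, define

$$
U_0=\delta\,\Pi_\lambda(I),\qquad h_{k_l}=\lambda U_{l-1},\qquad U_l=U_{l-1}+\beta_{k_l}h_{k_l},
$$

and define $h_k$ for $k\in J$ in the same way. Then $U_{|I|}=\delta$, so $S_I=\delta-U_0=\delta\,\Pi_\lambda(J)$. Likewise $S_J=\delta\,\Pi_\lambda(I)=U_0$.

Label the terminals of each transistor so that $\alpha_R=\alpha_k$. For small $\delta$, the intermediate value theorem gives an increment of its second diode with $u_2=h_k/(1-\alpha_k)$ and $\zeta_2>0$. The law of its first diode has a finite limit at $-\infty$. Hence any prescribed $\zeta_1>0$ can be realized with arbitrarily small $u_1$. By (8), we obtain profiles whose two step heights are arbitrarily close to $h_k$ and $-\beta_kh_k$, and whose second step has any prescribed length. These profiles can be translated freely, and negating the increment reflects them.

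Let $M$ exceed the total length of all first steps. Place the first steps of $I$ consecutively upward from level $0$, and extend their second steps up to $M$. Reflect the profiles of $J$, place their first steps consecutively downward from $M$, and extend their second steps down to $0$.

Up to arbitrarily small errors, on the $l$-th first step of $I$ we have

$$
\Phi=h_{k_l}-\sum_{m<l}\beta_{k_m}h_{k_m}-S_J=(\lambda-1)U_{l-1}<0 .
$$

The same holds for $J$. Between the two stacks, $\Phi=-S_I-S_J=-\delta$, again up to arbitrarily small errors. Proposition 2.2 now provides the circuit. ∎

In this circuit, each emitter shares a node with the next base in its group, and all collectors of one group share a node with the first base of the other. Two cross-coupled Darlington chains are therefore optimal among all topologies.

**Example 5.2.** For identical transistors with ratio $\alpha>0$, the least number needed is the least $n$ with

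$$
(1-\alpha)^{\lfloor n/2\rfloor}+(1-\alpha)^{\lceil n/2\rceil}<1 .
$$

For $\alpha=3/10$, one of the values plotted in [1], this is $n=4$, since $0.7+0.49>1>0.49+0.49$. As $\alpha\to0$, the number is asymptotic to $2\ln2/\alpha$. In terms of the angle bound $\vartheta$ of [1], it is asymptotic to $2\ln2/(\vartheta-\frac\pi2)$. In particular, univalence cannot be tested on circuits of any fixed size.

## 6. Conclusion

For elements with convex domains, uniqueness of the operating point under every transformerless wiring is equivalent to monotonicity in a common $\ell^p$ norm. For floating three-terminal elements it is equivalent to ordinary monotonicity, so the SRG test is exact. For Ebers–Moll transistors, the current ratios alone determine how many devices are needed to lose uniqueness.

Our results concern uniqueness, not existence, of operating points. It remains open how fast the required number of transistors grows as $\sigma$ approaches the threshold of Corollary 4.2, and what replaces Theorem 3.3 for elements with memory.
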